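# Convergence of the Parameters in Simulation-Based Optimization, and the Gradient Conjecture in O-minimal Structures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Marbach and Tsitsiklis proved that their single sample path algorithm drives the gradient of the average reward to zero. They left open what happens to the parameter vector, which may drift to infinity. We show that, with probability 1, it either converges to a stationary point or diverges in a limiting direction. The result holds for smooth parametrizations that are definable in an o-minimal structure. These include smooth neural networks of any depth, for which the stepsize is damped when the weights are large. The main step is a theorem on gradient curves, which also proves Thom's gradient conjecture in every o-minimal structure.

## 1 Introduction

A policy gradient method tunes a parameter vector $\theta$ so as to increase the average reward $\lambda(\theta)$ of a Markov chain. The basic convergence theorem, due to Marbach and Tsitsiklis [MT01], states that $\lambda(\theta_m)$ converges and that $\nabla\lambda(\theta_m)\to0$. Their proof is designed to avoid assuming bounded iterates, because the weights of a neural network can grow indefinitely as its neurons saturate.

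In that very case, the conclusion says little. Saturation makes the gradient small whether or not the policy is good (cf. [BR24]), and the theorem allows the weights to circle forever. We would like to know whether the algorithm settles on a particular network. Earlier work on this question falls into three groups.

(a) *Bounded iterates.* Bounded gradient trajectories converge when the objective is analytic [Loj84] or definable in an o-minimal structure [Kur98]. There are discrete and stochastic versions [AMA05, Tad15, DK21]. They do not describe iterates that tend to infinity.

(b) *Special parametrizations.* Diverging parameters have been studied for tabular softmax policies [AKLM21] and log-linear bandit policies [MDA23]. In classification, $\theta/\|\theta\|$ is known to converge for linear models [SHN18], and for homogeneous or nearly homogeneous networks once they fit the data [JT20, CZW25]. The results on networks use a margin and a loss of exponential type.

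(c) *The gradient conjecture.* Thom conjectured that a convergent gradient trajectory of an analytic function approaches its limit from a definite direction. This was proved in [KMP00], and a semialgebraic version at infinity appears in [Gra07]. Kurdyka and Parusiński [KP06] proved the o-minimal version in dimension two, and in all dimensions for polynomially bounded structures. The latter condition excludes the exponential function, on which sigmoids and soft maxima are built. To our knowledge, the general case has remained open.

The contributions of this paper are the following.

1. For the algorithms of [MT01], with a definable parametrization and stepsizes $O(1/m)$, we prove that either $\theta_m$ converges, or $\|\theta_m\|\to\infty$ and $\theta_m/\|\theta_m\|$ converges. No boundedness, homogeneity, or margin condition is imposed.

2. We extend this result to parametrizations whose derivatives grow polynomially, as those of multilayer networks do.

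3. We prove the gradient conjecture in every o-minimal structure and every dimension, both at a finite point and at infinity. The proof tolerates errors in the direction of motion, which is what the algorithms require.

Several ingredients are borrowed. Lemma 3 is Kurdyka's argument [Kur98], made uniform in a parameter in the spirit of [DK06]. Curve selection was applied to moving definable sets in [DD17]. The comparison of $\|x\|$ with a function of the objective value goes back to [KMP00, KP06]. The main new ingredient is the Lyapunov function of Lemma 4.

Section 2 sets up the model. Section 3 states the main results and explains the idea of the proof. Section 4 treats updates at every time step, and Section 5 treats neural network policies. Section 6 concludes. The main proofs are in the appendices.

## 2 Markov Reward Processes with a Definable Parametrization

We consider a Markov chain $\{i_k\}$ on a finite state space, with transition probabilities $p_{ij}(\theta)$ and rewards $g_i(\theta)$, where $\theta\in\Re^K$. Let $\overline{\mathcal P}$ be the closure of the set of transition matrices. The letter $C$ denotes a constant that may change from line to line.

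**Assumption 1** *There is a state $i^*$ that can be reached from every state, under every matrix in $\overline{\mathcal P}$.*

**Assumption 2** *The functions $p_{ij}$ and $g_i$ are bounded and twice differentiable, and $\nabla p_{ij}=p_{ij}L_{ij}$ for some functions $L_{ij}$. For some $q\ge0$, and with $\rho(\theta)=(1+\|\theta\|^2)^q$,*
$$\|L_{ij}\|^2+\|\nabla g_i\|^2+\|\nabla^2p_{ij}\|+\|\nabla^2g_i\|\le C\rho .$$

The case $q=0$ is the setting of [MT01].

### 2.1 Definable Functions

An *o-minimal structure* is a collection of subsets of the spaces $\Re^n$, called *definable* sets. It contains the semialgebraic sets and is closed under Boolean operations, products, and projections. Its only subsets of $\Re$ are the finite unions of points and intervals. A function is definable if its graph is.

There is an o-minimal structure that contains the exponential function [Wil96], and one that also contains the error function [Spe99]. The following assumption therefore holds for any formula built from these functions, logarithms, and arithmetic operations.

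**Assumption 3** *The functions $p_{ij}$ and $g_i$ are definable in a common o-minimal structure.*

### 2.2 The Mean Update

Let $t_m$ be the time of the $m$th visit to $i^*$, and let $T_m=t_{m+1}-t_m$. For fixed $\theta$, let $T(\theta)\geq 1$ be the expected length of a cycle and $R(\theta)$ its expected reward. Then $\lambda=R/T$. For a scalar $\tilde\lambda$, put
$$B(\theta,\tilde\lambda)=R(\theta)-\tilde\lambda T(\theta)=T(\theta)\big(\lambda(\theta)-\tilde\lambda\big).$$
The update direction of [MT01] is
$$F_m(\theta,\tilde\lambda)=\sum_{k=t_m}^{t_{m+1}-1}\Big(\nabla g_{i_k}(\theta)+\big(g_{i_k}(\theta)-\tilde\lambda\big)\sum_{n=t_m+1}^{k}L_{i_{n-1}i_n}(\theta)\Big).$$
Gradients of $B$ are taken with respect to $\theta$.

**Lemma 1** *Let Assumptions 1-3 hold.*

*(a) We have $P_\theta(T_m>k)\le Cc^k$ for some $c<1$, uniformly in $\theta$.*

*(b) The functions $R$, $T$, and $\lambda$ are definable and bounded. Their gradients are $O(\rho^{1/2})$ and their Hessians are $O(\rho)$.*

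*(c) We have $E_\theta[F_m]=\nabla B$ and $\|F_m\|\le C\rho^{1/2}(1+|\tilde\lambda|)T_m^2$.*

**Proof:** Part (a) follows from Assumption 1 and the compactness of $\overline{\mathcal P}$.

Let $Q$ be the transition matrix with column $i^*$ set to zero. Then $R$ and $T$ are rational functions of the $p_{ij}$ and $g_i$, with denominator $\det(I-Q)$. This determinant does not vanish on $\overline{\mathcal P}$, so part (b) follows from the chain rule.

The bound in part (c) is immediate. For the mean, start the chain at $i^*$ and write $B=\sum_{k\ge0}E_\theta[1_{\{T_1>k\}}(g_{i_k}-\tilde\lambda)]$. Each term is a finite sum over paths. By the product rule, its gradient is the expectation of the corresponding term of $F_1$, as in [Gly87]. Part (a) justifies termwise differentiation. □

## 3 Convergence of the Parameter Vector

### 3.1 Updates at Regeneration Times

The $m$th cycle is simulated with parameter $\theta_m$, after which we set
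$$\theta_{m+1}=\theta_m+\gamma_m\,\rho(\theta_m)^{-3}F_m(\theta_m,\tilde\lambda_m),\tag{1}$$
$$\tilde\lambda_{m+1}=\tilde\lambda_m+\eta\gamma_m\sum_{k=t_m}^{t_{m+1}-1}\big(g_{i_k}(\theta_m)-\tilde\lambda_m\big).\tag{2}$$
Here $\eta>0$ is arbitrary. When $q=0$, this is exactly the algorithm of [MT01, Section 3]. When $q>0$, the scalar $\rho^{-3}$ shortens the steps where the derivatives can be large.

**Assumption 4** *The stepsizes are deterministic and positive, $\sum_m\gamma_m=\infty$, and $\gamma_m=O(1/m)$.*

Our main result is proved in Appendix B.

**Proposition 1** *Let Assumptions 1-4 hold. With probability 1, $\lambda(\theta_m)$ and $\tilde\lambda_m$ converge to a common limit, and one of the following occurs.*

*(a) The sequence $\theta_m$ converges to a point at which $\nabla\lambda=0$.*

*(b) We have $\|\theta_m\|\to\infty$, and $\theta_m/\|\theta_m\|$ converges to a unit vector $\bar\theta$. Furthermore, $\nabla\lambda(\theta_m)/\|\nabla\lambda(\theta_m)\|\to\bar\theta$ along a subsequence.*

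The last statement is a form of stationarity that is unaffected by the size of the gradient. Along the subsequence, $\theta_m$ asymptotically satisfies the first-order condition for maximizing $\lambda$ over the ball of radius $\|\theta_m\|$.

### 3.2 Curves that Follow a Gradient

Proposition 1 rests on the following deterministic result, proved in Appendix A.

**Proposition 2** *Let $f$ be a definable $C^1$ function on an open set $U\subset\Re^n$, with $\nabla f\ne0$ on $U$. Let $x:[0,\infty)\to U$ be a locally Lipschitz curve along which $f$ is bounded. Suppose that, almost everywhere,*
$$\dot x=\omega\,\big(\nabla f(x)+e\big),\qquad \|e\|\le\|\nabla f(x)\|\min\Big\{\frac12,\ C\|\nabla f(x)\|^\alpha\Big\},\tag{3}$$
*where $\alpha>0$ and $\omega$ is a positive continuous function of time. Then one of the following occurs.*

*(a) The curve $x$ has finite length.*

*(b) We have $\|x\|\to\infty$, and from some time on the curve $x/\|x\|$ has finite length. Its limit is also the limit of $\nabla f(x)/\|\nabla f(x)\|$ along a sequence of times tending to infinity.*

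**Corollary 1 (The gradient conjecture)** *Let $f$ be a $C^1$ function on an open set, definable in an o-minimal structure. Let $x$ be a solution of $\dot x=\nabla f(x)$ along which the gradient does not vanish. If $x$ tends to a point $x^*$, then $(x-x^*)/\|x-x^*\|$ converges. If $\|x\|\to\infty$, then $x/\|x\|$ converges.*

**Proof:** Restrict $f$ to the set where $\nabla f\neq0$, replace it by $f/\sqrt{1+f^2}$, and rescale time to $[0,\infty)$. Then Eq. (3) holds with $e=0$, which proves the second statement. For the first, apply the inversion $x\mapsto(x-x^*)/\|x-x^*\|^2$. This map is definable and conformal, so it preserves Eq. (3) with $e=0$, up to a change of $\omega$. □

Definability cannot be replaced by smoothness. In the plane, let $\phi$ be the polar angle and let $s=\log\|x\|>0$. Take $f=-e^{-s-\phi}\chi(s-\phi)$ on the spiral strip $|s-\phi|<1$, and $f=0$ elsewhere, where the bump function $\chi$ equals 1 near zero. The coordinates $(s,\phi)$ are conformal, so the spiral $s=\phi$ is a gradient trajectory.

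### 3.3 A Heuristic Argument

The following is only a guide to Appendix A. Use the value $t=f(x)$ as the clock. Suppose that $\|x\|$ is comparable to a definable function $\ell(t)$, and consider $\xi=x/\ell(t)$. This point lies on a rescaled level set of $f$. Within a ball, these sets form a bounded definable family, so they move by a finite total distance.

Since $x$ crosses level sets at right angles, the motion of $\xi$ *along* its level set is due to the rescaling alone. It slides toward the origin, following the gradient of $-\|\xi\|^2/2$ restricted to that set. If the set stood still, the Lyapunov function of [Kur98] would show that $\xi$ has finite length.

The difficulty is that this Lyapunov function can be very steep, so a small motion of the level set can undo a large decrease. We therefore cap its slope, at the level where sliding is no faster than the motion of the set. The cap varies with time, but definability will show that the total effect of this variation is finite.

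## 4 Updates at Every Time Step

The on-line algorithm of [MT01, Section 4] is
$$\theta_{k+1}=\theta_k+\gamma_k\big(\nabla g_{i_k}(\theta_k)+(g_{i_k}(\theta_k)-\tilde\lambda_k)z_k\big),\qquad \tilde\lambda_{k+1}=\tilde\lambda_k+\eta\gamma_k\big(g_{i_k}(\theta_k)-\tilde\lambda_k\big),$$
where $z_k$ is the sum of the terms $L_{ij}$ since the last visit to $i^*$.

**Proposition 3** *Let Assumptions 1-6 of [MT01] hold, together with our Assumptions 3 and 4. Then the conclusions of Proposition 1 hold for the on-line algorithm.*

The stepsize conditions are met by $\gamma_k=1/k$. The proof is in Appendix B.

## 5 Markov Decision Processes and Neural Networks

Consider a finite Markov decision process in which $i^*$ can be reached from every state under every pure policy. At state $i$, let action $u$ be chosen with probability $\mu_u(i,\theta)$ proportional to $\exp r_u(i,\theta)$, where $r_u(i,\theta)$ is an output of a feedforward network with weights $\theta$.

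The network may have any depth, and may use logistic, hyperbolic tangent, softplus, or Gaussian error units, as well as softmax attention. Its outputs are definable, and their first two derivatives grow at most polynomially. Thus Assumptions 1-3 hold for some $q$. The threshold policies of [MT01, Section 7] satisfy Assumptions 2 and 3 with $q=0$.

In the model-free version, Eq. (2) uses the observed rewards, and
$$F_m=\sum_{k=t_m}^{t_{m+1}-1}\big(g_{i_k}(u_k)-\tilde\lambda\big)\sum_{n=t_m}^{k}\nabla\log\mu_{u_n}(i_n,\theta).$$
Lemma 1(c) holds with the same proof, and hence so does Proposition 1.

Proposition 1 identifies the network on which the algorithm settles. In case (a), the policy converges. In case (b), suppose that the hidden units are logistic and the output layer is linear. Form the network with weights $\bar\theta$ in which each logistic unit is replaced by a hard threshold. Suppose that, at state $i$, none of its hidden units receives an input of exactly zero, and that its largest output is unique. By induction on the layers, each unit of the trained network converges to the corresponding threshold unit. The policy at $i$ then converges to the action selected by the threshold network.

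## 6 Conclusions

For definable parametrizations, the parameter vector converges once we add to $\Re^K$ one point at infinity for each direction.

We have not proved that the policy converges at states where the limiting network has ties, since this depends on terms smaller than $\|\theta_m\|$. Our results also do not cover nonsmooth activation functions, stepsizes larger than $O(1/m)$, or the undamped algorithm when $q>0$.

## A Proof of Proposition 2

In this appendix, $t$ ranges over a bounded interval $(t_0,t^*)$. We increase $t_0$ whenever convenient, which happens only finitely many times.

### A.1 Preliminaries

We use the following standard facts [Dri98].

**(D1)** Infima, one-sided limits, and derivatives of definable functions are definable.

**(D2)** One can select, by a definable map, a point from each nonempty member of a definable family of sets.

**(D3)** Outside a finite set, a definable function of one variable is $C^1$, and its derivative has constant sign on each remaining interval. Within a definable family, the size of the finite set is bounded. Hence the curves $\zeta$ of a definable family that lie in a fixed bounded set have uniformly bounded length $\int\|\zeta'\|$.

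**(D4)** Consider finitely many definable functions on, and definable subsets of, a strip $(t_0,t^*)\times[0,\bar y]$. After increasing $t_0$, there are definable $C^1$ functions $0=y_0(t)<\dots<y_k(t)=\bar y$ with the following property. On each open *band* between consecutive graphs, each given function is $C^1$, and each given set either contains the band or misses it.

An *integrable bound* is a positive definable function $\beta(t)$ that is integrable near $t^*$. By (D3), we may take it to be $C^1$.

**Lemma 2** *Let $A\subset(t_0,t^*)\times\Re^n$ and $Q:A\to[0,\infty)$ be definable. Suppose that $Q$ is integrable near $t^*$ along every definable curve $t\mapsto(t,\zeta(t))$ that lies in $A$ for $t$ near $t^*$. Then there is an integrable bound $\beta$ such that $Q(t,\xi)\le\beta(t)$ on $A$, for $t$ near $t^*$.*

**Proof:** Near $t^*$, the fibers of $A$ are either all empty, in which case there is nothing to prove, or all nonempty. Let $\bar Q(t)$ be the supremum of $Q$ over the fiber. Near $t^*$, it is either always infinite or always finite. In the first case, (D2) gives a curve along which $Q\ge1/(t^*-t)$, contrary to the hypothesis. In the second, (D2) gives a curve along which $Q\ge\bar Q-1$, and we take $\beta=\bar Q+1$. □

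**Lemma 3** *Let $\{A_s\}$ be a definable family of subsets of a fixed ball, indexed by a scalar $s$. Let $\varphi$ and $\sigma\ge0$ be definable functions of $(s,\xi)$, for $\xi\in A_s$. Suppose that $\sigma\|\zeta'\|\ge1$ along every definable $C^1$ curve $\zeta(y)$ in $A_s$ that satisfies $\varphi(s,\zeta(y))=y$. Then there is a bounded definable map $\Gamma(s,y)$ such that, for each $s$ and all but finitely many $y$,*
$$2\sigma(s,\xi)\,\|\partial_y\Gamma(s,y)\|\ge1\qquad\text{whenever }\xi\in A_s\text{ and }\varphi(s,\xi)=y.\tag{4}$$

**Proof:** Let $m(s,y)$ be the infimum of $\sigma$ over the set $\{\xi\in A_s\mid\varphi=y\}$. Fix $s$, and suppose that $m(s,\cdot)$ vanishes on an interval. By (D2), there is a definable family of curves $\zeta_\epsilon(y)$ on that interval, with $\varphi=y$ and $\sigma<\epsilon$. Their speeds are at least $1/\epsilon$, which contradicts (D3). Thus $m(s,\cdot)$ has finitely many zeros.

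Where $0<m<\infty$, select $\Gamma(s,y)\in A_s$ with $\varphi=y$ and $\sigma\le2m$. Elsewhere, let $\Gamma=0$. For all but finitely many $y$ with $0<m<\infty$, the hypothesis applies to $\Gamma(s,\cdot)$ near $y$, and gives $2m\|\partial_y\Gamma\|\ge1$. □

### A.2 Sliding on a Moving Set

In the next lemma, $\sigma$ is the slope of the function $y=\|\xi\|^2/2$ along a moving set, and $w$ is the rate at which the motion of the set changes $y$. The product $\kappa\sigma$ is the sliding speed.

**Lemma 4** *Let $A\subset(t_0,t^*)\times\Re^n$ be bounded and definable, and write $y=\|\xi\|^2/2$. Let $w$ and $\sigma\ge0$ be definable functions on $A$ such that*
$$|dy-w\,dt|\le\sigma\|d\xi\|\tag{5}$$
*along every definable $C^1$ curve in $A$. Let $\kappa(t)>0$ be definable, and let $\beta_0$ be an integrable bound. Suppose that $(t,\xi(t))$ is a locally Lipschitz curve in $A$, not necessarily definable, along which*
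$$y'\le w+\sigma(\beta_0-\kappa\sigma)\tag{6}$$
*almost everywhere. Then $\kappa\sigma$ is integrable near $t^*$ along this curve.*

**Proof:** We work in a strip $(t_0,t^*)\times[0,\bar y]$ that contains all values of $(t,y)$ on $A$. Subscripts $t$ and $y$ denote partial derivatives.

*Step 1: a first Lyapunov function.* By Eq. (5) with $dt=0$, Lemma 3 applies with $s=t$ and $\varphi=y$. The set where Eq. (4) fails is definable and has finite fibers, so it contains no band. By (D4), we can choose bands on each of which Eq. (4) holds, $\Gamma$ is $C^1$, and each component $\partial_y\Gamma_j$ has constant sign. Call a point of $A$ *regular* if $(t,y)$ lies in a band. Define
$$\Psi(t,y)=\int_0^y\Big(1+2\sum_j|\partial_y\Gamma_j(t,r)|\Big)dr .$$
On each band, the integrand is the $y$-derivative of a bounded definable function $y+2\sum_j\pm\Gamma_j$. Therefore $\Psi$ is a finite signed sum of values and one-sided limits of such functions. It is bounded, definable, and $C^1$ on the bands. We have $\Psi_y\ge1$ on the bands, and
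$$\sigma\Psi_y\ge1\qquad\text{at regular points.}\tag{7}$$

*Step 2: the effect of the motion.* Consider a definable curve $(t,\zeta(t))$ of regular points. Along it, Eqs. (5) and (7) give
$$\frac{|\Psi_t+w\Psi_y|}{\sigma\Psi_y}\le\Big|\frac{d\Psi}{dt}\Big|+\|\zeta'\|.$$
The right-hand side is integrable, by (D3). Lemma 2 provides an integrable bound $\beta_1$ such that
$$|\Psi_t+w\Psi_y|\le\beta_1\sigma\Psi_y\qquad\text{at regular points.}\tag{8}$$

*Step 3: capping the slope.* Let $b=\beta_0+\beta_1$. Refine the bands so that $\Psi_y-\kappa/b$ has constant sign on each, and define
$$\Phi(t,y)=\int_0^y\min\Big\{\Psi_y(t,r),\ \frac{\kappa(t)}{b(t)}\Big\}dr .$$
On each band, $\Phi$ differs from either $\Psi$ or $y\kappa/b$ by a definable function of $t$. Thus $\Phi$ is definable and $C^1$ on the bands, and $0\le\Phi\le\Psi$.

Put $\vartheta=\Phi_y/\Psi_y\in(0,1]$. Along any definable curve $(t,y(t))$ in the bands,
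$$\Phi_t-\vartheta\Psi_t=\frac{d\Phi}{dt}-\vartheta\frac{d\Psi}{dt},\qquad \frac{\Psi_t}{\Psi_y}=\frac1{\Psi_y}\frac{d\Psi}{dt}-y' .$$
Both expressions are absolutely integrable, by (D3). By Lemma 2, there is an integrable bound $\beta_2$ such that, on the bands,
$$|\Phi_t-\vartheta\Psi_t|\le\beta_2,\qquad|\Psi_t|\le\beta_2\Psi_y.\tag{9}$$
Although $\beta_2$ depends on $b$, no comparison between the two will be needed.

The function $\Phi$ is continuous on the bands and is Lipschitz in $y$ with constant $\kappa/b$, so it is continuous on the strip. By Eq. (9), $|\Phi_t|\le\beta_2(1+\kappa/b)$ on the bands. Its gradient is therefore locally bounded off finitely many $C^1$ graphs, and $\Phi$ is locally Lipschitz on the strip.

*Step 4: regular times.* We now follow the given curve $\xi(t)$. At almost every time when it is at a regular point, Eqs. (6), (8), and (9) yield
$$\frac{d\Phi}{dt}\le\beta_2+\vartheta(\Psi_t+w\Psi_y)+\sigma\Phi_y(\beta_0-\kappa\sigma)\le\beta_2+\sigma\Phi_y\,(b-\kappa\sigma).$$
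Note that $\sigma\Phi_y=\min\{\sigma\Psi_y,\ \kappa\sigma/b\}$. If $\kappa\sigma\ge b$, this is at least 1, by Eq. (7). If $\kappa\sigma<b$, it is at most 1. In both cases,
$$\frac{d\Phi}{dt}+\kappa\sigma\le\beta_2+b.\tag{10}$$

*Step 5: the remaining times.* Consider the points of $A$ that lie over a graph $y_j(t)$ and have $\sigma>0$. By Eq. (5) and Lemma 2, they satisfy $|y_j'-w|\le\beta_3\sigma$, for an integrable bound $\beta_3$ common to all $j$.

Two locally Lipschitz functions have the same derivative almost everywhere on the set where they agree. Hence, at almost every time when $y(t)=y_j(t)$, Eq. (6) gives $\kappa\sigma\le\beta_0+\beta_3$, which also holds trivially if $\sigma=0$. At these times,
$$\frac{d\Phi}{dt}+\kappa\sigma\le\Big|\frac d{dt}\Phi\big(t,y_j(t)\big)\Big|+\beta_0+\beta_3.\tag{11}$$

The right-hand sides of Eqs. (10) and (11) are integrable, and $\Phi$ is bounded. Integration completes the proof. □

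### A.3 The Choice of Scale

Let $x$ be as in Proposition 2. By Eq. (3), the time derivative of $f(x)$ is at least $\omega\|\nabla f\|^2/2$. We may therefore use $t=f(x)$ as the parameter. It ranges over a bounded interval with right endpoint $t^*$, and $x$ is locally Lipschitz in $t$. With $\nu=\nabla f/\|\nabla f\|$, Eq. (3) becomes
$$x'=\frac{\nu}{\|\nabla f\|}+\hat e,\qquad \hat e\cdot\nu=0,\qquad\|\hat e\|\le\frac{\min\{1,\ C\|\nabla f\|^\alpha\}}{\|\nabla f\|}.\tag{12}$$
For $\|x\|\geq 1$, we distinguish whether or not $\|\nabla f\|\ge1/\|x\|$, and obtain
$$\|\hat e\|\le\|x\|+\frac{C\|x\|^{-\alpha}}{\|\nabla f\|}.\tag{13}$$
In Eq. (13) we may decrease $\alpha$, so we take it to be rational.

**Lemma 5** *Either $x$ has finite length, or $\|x\|\to\infty$. In the second case, there are a constant $\Lambda$ and a definable function $\ell(t)$, increasing to infinity, such that $1\le\|x(t)\|/\ell(t)\le\Lambda$ along a sequence of times tending to $t^*$.*

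**Proof:** Apply Lemma 3 to the sets $A_r=\{\xi\mid\|\xi\|\le1,\ r\xi\in U\}$, for $r>0$, with $\varphi=f(r\xi)$ and $\sigma=r\|\nabla f(r\xi)\|$. Using (D3), we obtain a constant $C_0$ such that, for every $r$,
$$\int_{\{t\,\mid\,\|x(t)\|\le r\}}\frac{dt}{\|\nabla f(x(t))\|}\le2r\int\|\partial_y\Gamma(r,y)\|\,dy\le C_0r.\tag{14}$$
Since $\|x'\|\le2/\|\nabla f\|$, the curve has finite length inside each ball, and crosses each annulus finitely often. This proves the first statement.

Suppose that $\|x\|\to\infty$, and put $\hat x=x/\|x\|$. For large $r$, take an interval $[t_1,t_2]$ on which $\|x\|$ goes from $r$ to $2r$ while remaining between these values. By Eqs. (12)-(14),
$$r=\int_{t_1}^{t_2}\hat x\cdot x'\,dt\le2C_0r\Big(\max_{[t_1,t_2]}(\hat x\cdot\nu)^++Cr^{-\alpha}\Big)+2r(t^*-t_1).$$
As $r\to\infty$, we have $t_1\to t^*$. It follows that $\hat x\cdot\nu\ge\epsilon:=1/(4C_0)$ along a sequence of times tending to $t^*$.

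Let $D_t$ be the set of radii $r>0$ for which some unit vector $\zeta$ satisfies
$$r\zeta\in U,\qquad f(r\zeta)=t,\qquad\zeta\cdot\nu(r\zeta)\ge\epsilon .$$
Select $\zeta(t,r)$ by (D2). Differentiating $f(r\zeta)=t$ in $r$ gives $\nu\cdot\zeta+r\,\nu\cdot\partial_r\zeta=0$. Hence $\|\partial_r\zeta\|\ge\epsilon/r$ for all but finitely many $r\in D_t$. By (D3), $\int_{D_t}dr/r$ is bounded uniformly in $t$. Each component of $D_t$ is thus contained in $[\ell,\Lambda\ell]$, where $\ell>0$ is its left endpoint and $\Lambda$ is a constant.

Near $t^*$, the number of components is constant, and their left endpoints are definable functions of $t$. We have $\|x(t)\|\in D_t$ along the sequence found above, so one of these functions $\ell(t)$ satisfies $1\le\|x\|/\ell\le\Lambda$ along a subsequence. It is unbounded, and by (D3) it increases to infinity. □

### A.4 Completion of the Proof

Assume that $\|x\|\to\infty$. Let $\kappa=\ell'/\ell>0$ and $\xi(t)=x(t)/\ell(t)$, and define
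$$A=\big\{(t,\xi)\ \big|\ 1/2\le\|\xi\|\le2\Lambda,\ \ell(t)\xi\in U,\ f(\ell(t)\xi)=t\big\}.$$
On $A$, with $\nabla f$ and $\nu$ evaluated at $\ell\xi$, put
$$V=\frac1{\ell\|\nabla f\|}-\kappa\,\xi\cdot\nu,\qquad\xi^\perp=\xi-(\xi\cdot\nu)\nu,\qquad\sigma=\|\xi^\perp\|,\qquad w=(\xi\cdot\nu)V .$$

Differentiating $f(\ell\xi)=t$ along a $C^1$ curve in $A$ gives $\nu\cdot d\xi=V\,dt$. This has two consequences. First, $dy=w\,dt+\xi^\perp\cdot d\xi$, so Eq. (5) holds. Second, $|V|\le\|\zeta'\|$ along definable curves $(t,\zeta(t))$, so Lemma 2 provides an integrable bound $\beta$ with $|V|\le\beta$ on $A$.

While $(t,\xi(t))$ is in $A$, Eq. (12) gives
$$\xi'=V\nu-\kappa\,\xi^\perp+\hat e/\ell.\tag{15}$$
Since $1/(\ell\|\nabla f\|)\le\beta+2\Lambda\kappa$, Eq. (13) implies that
$$\|\hat e\|/\ell\le\beta_0:=2\Lambda+C\ell^{-\alpha}(\beta+\kappa).$$
This is an integrable bound, because $\ell^{-\alpha}\kappa$ is the derivative of $-\ell^{-\alpha}/\alpha$. Taking the inner product of Eq. (15) with $\xi$, we obtain Eq. (6).

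In particular, $y'\le2\Lambda(\beta+\beta_0)$ while the curve is in $A$. The total increase of $y$ inside $A$ after time $t$ therefore tends to zero as $t\to t^*$. From some time on, $\|\xi\|$ cannot rise from $\Lambda$ to $2\Lambda$, or from $1/2$ to $1$. By Lemma 5, it visits $[1,\Lambda]$ at times arbitrarily close to $t^*$. Hence the curve eventually remains in $A$.

Lemma 4 now shows that $\kappa\sigma$ is integrable. By Eq. (15), $\|\xi'\|\le\beta+\kappa\sigma+\beta_0$, so $\xi$ has finite length. Since $\|\xi\|\ge1/2$, so does $\xi/\|\xi\|=x/\|x\|$.

Finally, $\kappa\sigma+\beta$ is integrable and $\kappa$ is not. There are therefore times tending to $t^*$ along which $\sigma\to0$ and $\beta/\kappa\to0$. The definition of $V$ gives $\xi\cdot\nu\ge-\beta/\kappa$. Along these times, $\nu-\xi/\|\xi\|\to0$. □

## B Proofs of Propositions 1 and 3

Let $r=(\theta,\tilde\lambda)$, and define
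$$h(r)=\big(\rho^{-3}\nabla B,\ \eta B\big).$$
By Lemma 1(b) and the bound $\|\nabla\rho\|\le q\rho$, the function $h$ is bounded and Lipschitz on every set of the form $|\tilde\lambda|\le C$. Both propositions will follow from the next deterministic lemma.

**Lemma 6** *Suppose that $r_{m+1}=r_m+a_mh(r_m)+\varepsilon_m$, where $\tilde\lambda_m$ is bounded, $a_m>0$, and*
$$\sum_ma_m=\infty,\qquad\sum_{k\le m}a_k=O(\log m),\qquad a_m+\Big\|\sum_{k\ge m}\varepsilon_k\Big\|=O(m^{-1/3}).\tag{16}$$
*Then the conclusions of Proposition 1 hold for $r_m$.*

The proof occupies Sections B.1 and B.2.

### B.1 Convergence of the Average Reward

The points $\bar r_m=r_m+\sum_{k\ge m}\varepsilon_k$ satisfy $\bar r_{m+1}=\bar r_m+a_mh(r_m)$. Place them at the times $\tau_m=\sum_{k<m}a_k$, and interpolate linearly to obtain a curve $r(\tau)=(\theta(\tau),\tilde\lambda(\tau))$.

We write $\mathcal E$ for any term that is $O(e^{-\delta\tau})$ for some $\delta>0$. Since $h$ is bounded, $\|\theta(\tau)\|=O(\tau)$, so multiplication by a power of $\rho$ preserves this class. By Eq. (16), for $\tau\in[\tau_m,\tau_{m+1}]$,
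$$r(\tau)-r_m=\mathcal E,\qquad\nabla\lambda(\theta(\tau))-\nabla\lambda(\theta_m)=\mathcal E,\qquad\dot r=h(r)+\mathcal E.\tag{17}$$
Consequently,
$$\dot B=\rho^{-3}\|\nabla B\|^2-\eta TB+\mathcal E,\qquad\dot{\tilde\lambda}=\eta B+\mathcal E.\tag{18}$$

Since $T\ge1$, the first equation shows that the negative part of $B$ is exponentially small. Since $\tilde\lambda$ is bounded, the second then shows that $|B|$ is integrable and that $\tilde\lambda$ converges. Integrating the first equation, we see that $\rho^{-3}\|\nabla B\|^2$ is integrable as well.

Put
$$d=\lambda-\tilde\lambda,\qquad v=\|\nabla\lambda\|,\qquad u=v/\rho,\qquad\omega=\rho^{-3}T .$$
From $\nabla B=T\nabla\lambda+d\,\nabla T$, we obtain
$$\int\omega v^2\,d\tau<\infty.\tag{19}$$
The functions $|B|$ and $\rho^{-3}v^2$ are integrable and Lipschitz in $\tau$, so they tend to zero. Thus $d\to0$, and $\lambda$ has the same limit as $\tilde\lambda$. Also, $v^2\le C\rho$ implies that $u^4\le C\rho^{-3}v^2$, and hence $u\to0$.

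### B.2 Absorbing the Lag and the Noise

By Eq. (17), and with $D=\rho|d|$,
$$\dot\theta=\omega(\nabla\lambda+e_\theta),\qquad\|e_\theta\|\le CD+\mathcal E.\tag{20}$$
Proposition 2 does not apply directly, because $e_\theta$ may be larger than $\nabla\lambda$. We will add a coordinate whose contribution to the gradient dominates this error.

By Eq. (20), $\|\dot\theta\|\le C(u+|d|)+\mathcal E\to0$. We have $\dot d=\nabla\lambda\cdot\dot\theta-\eta Td+\mathcal E$. Therefore, for almost all large $\tau$,
$$\dot D\le\rho v\|\dot\theta\|+q\|\dot\theta\|D-\eta D+\mathcal E\le C_1u^2-\frac\eta2D+\mathcal E.\tag{21}$$
In particular, $D\to0$.

Fix $\delta\in(0,\eta/8]$ such that the terms $\mathcal E$ in Eqs. (17), (20), and (21) are $O(e^{-2\delta\tau})$. Let $M=4C_1/\eta$, and define
$$W=\max\{D,\ Mu^2,\ e^{-\delta\tau}\},\qquad Z=W^{3/4}.$$
Then $W\to0$ and $\|e_\theta\|\le CW$. Choose $c>0$ such that $c\,\omega\le3\delta/4$ at all times. We claim that, for some $C_2$ and almost all large $\tau$,
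$$\dot Z\le\omega\big(-cZ+C_2v\sqrt u\big).\tag{22}$$

If $W=D$ or $W=e^{-\delta\tau}$, then $\dot W\le-\delta W$, where the first case uses Eq. (21). This implies Eq. (22).

Suppose instead that $W=Mu^2$. Then $\|e_\theta\|\le Cv$, so that $\|\dot\theta\|\le C\omega v$. By Lemma 1(b), $u$ is a Lipschitz function of $\theta$, and so $\dot Z\le C\omega v\sqrt u$. We also have $Z\le Cv\sqrt u$, because $u\le v$. This proves the claim.

Starting at a large time with $z=Z$, let $z$ solve
$$\dot z=\omega\big(-cz+C_2v\sqrt u\big).$$
By Eq. (22), $z\ge Z>0$. Since $v\sqrt u\le1+v^2$, Eq. (19) shows that $z$ is bounded.

Now let $x=(\theta,z)$, and let
$$f(x)=\lambda(\theta)-cz^2/2\qquad\text{on }U=\{z>0\}.$$
This function is definable and is bounded along the curve. Its gradient $(\nabla\lambda,-cz)$ does not vanish. We have $\dot x=\omega(\nabla f+e)$, with $e=(e_\theta,\ C_2v\sqrt u)$. Using $W\le zW^{1/4}$, we obtain
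$$\frac{\|e\|}{\|\nabla f\|}\le C\big(W^{1/4}+\sqrt u\big).$$
The right-hand side tends to zero. It is also eventually at most $C\|\nabla f\|^{1/3}$, because $W^{1/4}\le z^{1/3}$ and, when $u\le1$, $\sqrt u\le v^{1/3}$. Thus Eq. (3) holds from some time on, with $\alpha=1/3$, and Proposition 2 applies.

In case (a) of that proposition, $\theta(\tau)$ converges, and its limit is stationary because $u\to0$.

In case (b), the boundedness of $z$ implies that $\|\theta\|\to\infty$ and that $x/\|x\|\to(\bar\theta,0)$ for a unit vector $\bar\theta$. Along a sequence of times, we also have $\nabla\lambda(\theta)/\|\nabla f\|\to\bar\theta$.

By Eq. (17), these statements pass to the iterates. For the last one, note that the difference of the gradients in Eq. (17) is $O(W)$, which is $o(\|\nabla f\|)$. This proves Lemma 6. □

### B.3 Verification for the Two Algorithms

**Proof of Proposition 1:** By Lemma 1(c), Eqs. (1)-(2) have the form in Lemma 6, with $a_m=\gamma_m$ and with martingale differences $\varepsilon_m$.

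By Lemma 1(a), $\sum_m\gamma_m^2T_m^2$ has finite expectation, so $\eta\gamma_mT_m\le1$ for all large $m$. From then on, $\tilde\lambda_{m+1}$ is a convex combination of $\tilde\lambda_m$ and rewards. Hence $\tilde\lambda_m$ is bounded, with probability 1.

The conditional second moment of $\varepsilon_m$ is at most $C\gamma_m^2(1+\tilde\lambda_m^2)$. The martingale $\sum_m m^{1/3}\varepsilon_m$ therefore has summable conditional variances, and converges with probability 1. Summation by parts gives $\sum_{k\ge m}\varepsilon_k=O(m^{-1/3})$. The rest of Eq. (16) follows from Assumption 4. □

**Proof of Proposition 3:** We use the following estimates, established in [MT01, Appendix B].

1. All conditional moments of $T_m$ are bounded uniformly in $m$, and $\tilde\lambda_k$ is bounded.
2. During the $m$th cycle, $\|r_k-r_{t_m}\|\le C\gamma_{t_m}T_m^2$.
3. The sequence $r_{t_m}$ satisfies the recursion of Lemma 6, with $a_m=\sum_{k=t_m}^{t_{m+1}-1}\gamma_k/T(\theta_{t_m})$. The error $\varepsilon_m$ is the sum of a martingale difference with second moment at most $CE[\gamma_{t_m}^2]$ and a remainder with expected norm at most $CE[\gamma_{t_m}^2]$.

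Since $t_m\ge m-1$, we have $\gamma_{t_m}=O(1/m)$. By item 3, $\sum_m m^{1/3}\varepsilon_m$ converges with probability 1, which bounds the tail sums as before.

By item 1 and the Borel-Cantelli lemma, $T_m\le m^{1/3}$ for all large $m$. Hence $a_m=O(m^{-2/3})$ and $\sum_{k\le m}a_k=O(\log t_{m+1})=O(\log m)$. Also $\sum_m a_m=\infty$, because $T$ is bounded.

Lemma 6 therefore applies to $r_{t_m}$. By item 2, $r_k-r_{t_m}\to0$ within the cycles, so the conclusions hold for the whole sequence. □
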